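# Heterogeneous causal mediation at and beyond the oracle rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional natural indirect effect describes how the part of a treatment effect carried by a mediator changes with covariates. Tong, Zhao, Mukherjee and Li (2026) showed that orthogonal learners estimate an $s$-smooth effect of $p$ covariates at the oracle rate $n^{-\theta}$, $\theta=s/(2s+p)$, when products of nuisance estimation errors are small. We weaken their conditions to a sharp threshold and improve the rate itself. Let the mediator have dimension $q$, and let the mediator densities, outcome regression and propensity score have Hölder smoothness $\alpha$, $\beta$ and $\gamma$. Our learner attains the oracle rate whenever $\min\{(\alpha+\beta)/(p+q),(\alpha+\gamma)/p\}>\theta$, with no smoothness of the covariate density. For $s\ge q/2$, no estimator attains it under the reverse strict inequality. Above the threshold, the $L^2$ error is at most of order $\{(\sigma^2+n^{-c})/n\}^\theta$ for some $c>0$, where $\sigma$ is the unknown strength of the treatment–mediator and mediator–outcome pathways. For $s\ge\alpha+\beta$ this dependence on $\sigma$ is minimax optimal, and if also $\alpha=\beta$ we determine the minimax rate at every strength. We obtain the corresponding uniform rates, and honest confidence bands that remain valid and become narrower where the influence function vanishes.

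*Keywords:* composite null, conditional natural indirect effect, confidence bands, minimax rate, orthogonal learning

## 1 Introduction

### 1.1 Background and related literature

A treatment can change an outcome by first changing a mediator, and the size of this indirect effect may differ between individuals. The conditional natural indirect effect (CNIE) records this variation. Its identification follows Imai et al. (2010), and the influence function of its average is due to Tchetgen Tchetgen and Shpitser (2012).

The closest work is Tong et al. (2026), who built orthogonal sieve learners from that influence function. Their Theorem 3 bounds the $L^2$ error by the error of an oracle regression plus products of nuisance errors. They also give a uniform rate and confidence bands. The bands require undersmoothing, a sieve dimension $K$ with $K^5=o(n)$, and a conditional score variance bounded away from zero.

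More is known without a mediator. Kennedy et al. (2024) derived pointwise minimax rates for conditional average treatment effects. Liu and Neykov (2026) treated global losses, and Hou and Li (2026) studied the role of the covariate density. Fitting undersmoothed nuisances on separate samples can replace products of errors by products of biases (Newey and Robins, 2018; Kennedy, 2023; Fisher and Fisher, 2023; McClean et al., 2024).

Two features of mediation fall outside those results. The first is that the score contains a ratio of unknown conditional densities and a nested regression. The second is that the CNIE is bilinear in two pathways, so its influence function vanishes where both are absent. This degeneracy has been studied for finite-dimensional mediation parameters (Miles and Chambaz, 2021; He et al., 2023; Bei and Navjeevan, 2026). For quadratic functionals it is known to make the risk depend on signal strength (Laurent and Massart, 2000). We know of no corresponding minimax theory for the CNIE.

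### 1.2 Contributions

We make three contributions.

1. We locate the smoothness threshold for the oracle rate (Theorems 1 and 4). Under further conditions we also obtain the exact $L^2$ minimax rate below it.
2. We show that the error decreases with the strength of the pathways and can be polynomially smaller than $n^{-s/(2s+p)}$. Our learner adapts to the strength near each covariate value (Theorems 1 and 2), and Theorem 3 gives matching lower bounds.
3. We construct honest bands that need no variance lower bound, no undersmoothing of the CNIE, and no condition like $K^5=o(n)$ (Theorem 2).

For an example, take three covariates, a scalar mediator, Lipschitz nuisance functions and $s=6$. With minimax nuisance rates, the bound of Tong et al. is no better than $n^{-1/3}$. Our learner has error $O(n^{-2/5})$ throughout the model and $O(n^{-4/9})$ inside any region where both pathways are absent.

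Section 2 states the model and sharpens the bound of Tong et al. for arbitrary nuisance estimators. Section 3 defines the learner, Section 4 gives the theory, and Section 5 discusses its limits. All proofs are in the Supplementary Material.

## 2 Notation, assumptions, and identification

We observe $n$ independent copies of $(X,A,M,Y)$, with covariates $X$, a binary treatment $A$, a mediator $M\in[0,1]^q$ and an outcome $Y$. Let $\pi(x)=\Pr(A=1\mid X=x)$, let $f_a(m\mid x)$ be the density of $M$ given $A=a$ and $X=x$, and let $\mu(m,x)=E(Y\mid A=1,M=m,X=x)$. Under consistency, sequential ignorability and positivity, the CNIE $E\{Y(1,M(1))-Y(1,M(0))\mid X=x\}$ equals
$$g(x)=\int\mu(m,x)\{f_1(m\mid x)-f_0(m\mid x)\}\,dm$$
(Tong et al., 2026, Proposition 1). Our results concern this observed-data function.

Fix $L\ge4$ and $s,\alpha,\beta,\gamma>0$. The Hölder ball $\mathcal H_t$ contains the functions whose derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, the highest being Hölder continuous with exponent $t-\lceil t\rceil+1$ and constant $L$.

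**Assumption 1.** (a) $X\in[0,1]^p$ has a density $f_X$, and $|Y|\le1$. (b) The functions $f_X,f_0,f_1,\pi,1-\pi$ take values in $[1/L,L]$. (c) $g\in\mathcal H_s$, $f_0,f_1\in\mathcal H_\alpha$, $\mu\in\mathcal H_\beta$ and $\pi\in\mathcal H_\gamma$.

Let $\mathcal P$ denote this model. With $D=p+q$, put
$$\theta=\frac{s}{2s+p},\qquad \nu_1=\frac{\alpha+\beta}{D},\qquad \nu_2=\frac{\alpha+\gamma}{p},\qquad \rho_j=\frac{2\theta\nu_j}{\theta+\nu_j}.$$
Write $F^\circ=F-\int F\,dm$. We define the *pathway strength* $\sigma(x)\ge0$ by
$$\sigma(x)^2=\int\big[\{f_1(m\mid x)-f_0(m\mid x)\}^2+\mu^\circ(m,x)^2\big]\,dm .$$
Its two terms measure the effect of the treatment on the mediator and of the mediator on the outcome. Since $g=\int\mu^\circ(f_1-f_0)\,dm$, we have $|g|\le\sigma^2$.

### 2.1 Some technical notation

Under Assumption 1, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(p,q,s,\alpha,\beta,\gamma,L)$. Statements are for large $n$. Norms $\|\cdot\|_r$ use Lebesgue measure, and $\|\cdot\|_{P,r}$ use the distribution of the data.

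A dyadic number has the form $2^{-j}$, $j\ge0$. For a dyadic cube $I\subset[0,1]^p$ with side $h_I$ and volume $|I|$, set
$$\langle F,G\rangle_I=|I|^{-1}\int_I\!\int FG\,dm\,dx,\qquad \|F\|_I^2=\langle F,F\rangle_I,\qquad \sigma_I=\|\sigma\|_I .$$
Polynomials on cubes have degree at most $\lceil s\vee\alpha\vee\beta\vee\gamma\rceil$ in each coordinate. For a cube $Q$, the vector $\mathbf b_Q$ is their Legendre basis, orthonormal for the uniform distribution on $Q$ and zero outside $Q$.

### 2.2 A first-order benchmark: the treatment weighted learner

Let $u=1-f_0/f_1$, $\omega=\pi/(1-\pi)$ and $\eta=\int\mu f_0\,dm$. The treatment weighted score of Tong et al. (2026, Example 2) can be rearranged as
$$\phi=Au(Y-\mu)+\{A-(1-A)\omega\}(\mu-\eta).$$
Let $\hat\phi$ be the same expression evaluated at fixed functions $\hat u,\hat\mu,\hat\omega,\hat\eta$.

**Proposition 1.** With $e=\int\hat\mu f_0\,dm-\hat\eta$,
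$$E(\hat\phi\mid X)-\pi g=\pi\int(\hat u-u)(\mu-\hat\mu)f_1\,dm+(1-\pi)(\omega-\hat\omega)e. \tag{1}$$
Under Assumption 1, $E(\phi-Ag\mid X)=0$ and $E\{(\phi-Ag)^2\mid X\}\lesssim\sigma(X)^2$.

The variance lower bound in Theorems 5–7 of Tong et al. therefore forces $\inf_x\sigma(x)\gtrsim1$.

Identity (1) also improves their rate in their own setting. Take a basis $\mathbf b$ of dimension $K$ with $\xi_K=\sup_x\|\mathbf b(x)\|$. Let $g^*$ be the $\pi$-weighted projection of $g$ on its span, with $\|g-g^*\|_{P,2}\le c_K$. Their unpenalized treatment weighted learner is
$$\hat g^{\rm TW}=\mathbf b^\top\{\mathbb P_n(A\mathbf b\mathbf b^\top)\}^{-1}\mathbb P_n(\mathbf b\hat\phi),$$
where $\mathbb P_n$ is the sample mean and $\hat\phi$ plugs in estimates of $\pi,f_0,f_1,\mu$ cross-fitted over a fixed number of folds. Let $d_j(\cdot)$ be the largest $L^j(P)$ error over the folds, and put $d_j(f)=d_j(f_0)+d_j(f_1)$.

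**Proposition 2.** In place of Assumption 1, suppose that (i) the eigenvalues of $E(\mathbf b\mathbf b^\top)$ are bounded above and away from zero; (ii) $\xi_K^2\log(2K)=o(n)$; (iii) $\pi,1-\pi,f_0,f_1$ and their estimates are bounded above and away from zero, and each $\hat f_a$ is a density; and (iv) $\hat\mu$ and $E(Y^2\mid A=1,M,X)$ are bounded. Then, with $B_j=d_j(\mu)d_j(f)+d_j(\pi)d_j(f_0)$,
$$\|\hat g^{\rm TW}-g\|_{P,2}=O_P\Big[c_K+\frac{\xi_K}{\sqrt n}\{\|\sigma\|_{P,2}+d_2(\mu)+d_2(f)\}+(\xi_KB_2)\wedge B_4\Big].$$

Tong et al. assume these conditions and a bounded basis, so that $\xi_K\lesssim\sqrt K$. Their Theorem 3 gives the order
$$c_K+\sqrt{K/n}+(\sqrt KB_2')\wedge B_4'+\sqrt K\,d_4(\pi)^2, \tag{2}$$
where $B_j'=d_j(\mu)d_j(f)+d_j(\pi)\{d_j(\pi)+d_j(\mu)+d_j(f)\}$. Proposition 2 removes the products of the propensity error with itself and with the errors in $\mu$ and $f_1$. It also scales the variance term by the pathway strength. The remaining products still involve full estimation errors, which the next learner avoids.

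## 3 Introducing a pathway-adaptive orthogonal learner

Assume $\nu_1\wedge\nu_2>\theta$. Set $\lambda=1$ for $L^2$ estimation and $\lambda=\log n$ for uniform estimation. Given a width $\delta$, define
$$\tau=(n\delta^D)^{-1/2},\qquad h_0=(\lambda\tau^2/n)^{1/(2s+p)}.$$
We take $\delta$ to be the largest dyadic number such that
$$\delta^{\alpha\wedge\beta}\le\tau,\qquad \delta^{\alpha+\beta}\le h_0^s,\qquad \delta^D\log n\le h_0^p. \tag{3}$$
Lemma S1 shows that $\tau\lesssim n^{-c}$. We also fix $\kappa\in(0,1)$ with $(1-\kappa)\nu_2>\theta$, and a dyadic $\ell$ with $\ell^p\asymp n^{-1+\kappa}$. A dyadic cube $I$ is *admissible* if $h_I\ge h_0$.

A *regression at width $\delta$* is a polynomial least squares fit carried out separately in each dyadic cube of side $\delta$. Let $\mathcal K(m,m')=\delta^{-q}\sum_Q\mathbf b_Q(m)^\top\mathbf b_Q(m')$, the sum being over mediator cubes of side $\delta$. We use four estimators.

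- $\hat\mu$ regresses $Y$ on $(M,X)$ among the treated, at width $\delta$.
- $\hat f_a(m\mid\cdot)$ regresses $\mathcal K(m,M)$ on $X$ among units with $A=a$, at width $\delta$.
- $\hat\pi$ regresses $A$ on $X$ at width $\ell$.
- $\hat\eta(x)$ regresses $\hat\mu(M,x)$ on $X$ among controls at width $\ell$, and evaluates the fit at $x$.

Following Newey and Robins (2018), we fit these on separate folds. This alone does not suffice, because dividing by $\hat f_1$ turns its variance into bias. Given independent estimates $T_0,\dots,T_J$ of a positive function, we therefore estimate its reciprocal by $R_J$, where
$$R_0=1/T_0,\qquad R_j=R_0+(1-R_0T_j)R_{j-1}. \tag{4}$$
This is a geometric series with independent factors, in the spirit of the higher-order corrections of Robins et al. (2008). The integer $J$ is a sufficiently large constant.

**Algorithm 1.** Split the sample into $2J+7$ folds of nearly equal size.

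*Stage 1.* On separate folds, compute $\hat\mu$, $\hat f_0$, $\hat\eta$, and $J+1$ copies of each of $\hat f_1$ and $1-\hat\pi$. Apply (4) to the two sets of copies to obtain $R^f$ and $R^\pi$. Form $\hat\phi$ with $\hat u=1-\hat f_0R^f$ and $\hat\omega=R^\pi-1$.

*Stage 2.* On a new fold, with sample mean $\mathbb P_n$, compute for every admissible $I$
$$\hat g_I=\mathbf b_I^\top\{\mathbb P_n(A\mathbf b_I\mathbf b_I^\top)\}^{-1}\mathbb P_n(\mathbf b_I\hat\phi).$$

*Stage 3.* On the last fold, compute further copies $\check\mu,\check f_0,\check f_1$, and set
$$\hat\sigma_I=\|\check f_1-\check f_0\|_I+\|\check\mu^\circ\|_I+\tau .$$
Let $\hat I(x)$ minimize $h_I^s+\hat\sigma_I\sqrt{\lambda/(n|I|)}$ over admissible $I\ni x$, and let $\hat\Gamma(x)$ be the minimum. Output $\hat g(x)=\hat g_{\hat I(x)}(x)$, truncated to $[-2,2]$.

Any inverse that does not exist is replaced by zero.

## 4 Asymptotic theory and statistical inference

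The error at $x$ is governed by the population version of the Stage 3 criterion,
$$\Gamma(x)=\min_{I\ni x\ \text{admissible}}\Gamma_I,\qquad \Gamma_I=h_I^s+(\sigma_I+\tau)\sqrt{\frac{\lambda}{n|I|}} .$$

### 4.1 $L^2$ convergence

**Theorem 1.** Suppose that $\nu_1\wedge\nu_2>\theta$, and take $\lambda=1$. For every $P\in\mathcal P$ and every $x$, $E\{\hat g(x)-g(x)\}^2\lesssim\Gamma(x)^2$. Consequently,
$$\big(E\|\hat g-g\|_2^2\big)^{1/2}\lesssim\Big(\frac{\|\sigma\|_2^2+\tau^2}{n}\Big)^{\theta}.$$

The bound is always $O(n^{-\theta})$. In contrast, with minimax nuisance rates, (2) is of this order only if $\gamma\ge p/2$ and
$$\frac{\alpha}{2\alpha+D}+\frac{\beta}{2\beta+D}\ge\theta .$$
Theorem 1 replaces both denominators by $D$. When $\alpha\ge p\theta$, it allows any $\gamma>0$.

The bound is also local. If $\sigma$ vanishes in a neighborhood of $x$, the error at $x$ is $O\{(\tau^2/n)^\theta\}$, however strong the pathways are elsewhere. When $\alpha=\beta\le s/2$, this order equals $n^{-\rho_1}$, with $\rho_1>\theta$.

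### 4.2 Uniform convergence and confidence bands

**Theorem 2.** Suppose that $\nu_1\wedge\nu_2>\theta$, and take $\lambda=\log n$. There is a constant $C_0$ such that, for every $P\in\mathcal P$, with probability at least $1-Cn^{-9}$,
$$|\hat g(x)-g(x)|\le C_0\hat\Gamma(x)\lesssim\Gamma(x)\lesssim\Big\{\frac{(\|\sigma\|_\infty^2+\tau^2)\log n}{n}\Big\}^{\theta}\quad\text{for all }x .$$

Thus $\hat g\pm C_0\hat\Gamma$ is an honest simultaneous band over all of $\mathcal P$. This includes distributions for which one or both pathways vanish on part or all of the covariate space.

### 4.3 Minimax optimality

Let $\mathcal R_r(\mathcal Q)=\inf_{\bar g}\sup_{P\in\mathcal Q}E\|\bar g-g\|_r$, where the infimum is over all estimators. Let $\mathcal P(\bar\sigma)=\{P\in\mathcal P:\|\sigma\|_\infty\le\bar\sigma\}$, where $\bar\sigma\in[0,1]$ may depend on $n$.

**Theorem 3.** Suppose that $\nu_1\wedge\nu_2>\theta$ and $s\ge\alpha+\beta$. Let $(r,\lambda)$ be $(2,1)$ or $(\infty,\log n)$.

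(a) If $\bar\sigma\ge\tau$, then $\mathcal R_r\{\mathcal P(\bar\sigma)\}\asymp(\lambda\bar\sigma^2/n)^\theta$.

(b) If $\alpha=\beta$, then for every $\bar\sigma\in[0,1]$,
$$\mathcal R_r\{\mathcal P(\bar\sigma)\}\asymp\min\Big\{\bar\sigma^2,\ \Big(\frac{\lambda\bar\sigma^2}{n}\Big)^\theta+\Big(\frac{\lambda}{n^2}\Big)^{\rho_1/2}\Big\}.$$

(c) Let $\lambda=\log n$, and suppose that $\bar\sigma\ge\tau$ or $\alpha=\beta$. Consider any band with simultaneous coverage at least $0.9$ throughout $\mathcal P$. Under some $P\in\mathcal P(\bar\sigma)$, its maximal width is at least $c\{\lambda(\bar\sigma^2+\tau^2)/n\}^\theta$ with probability at least $1/2$.

In (b), the term $\bar\sigma^2$ is attained by the zero estimator. Algorithm 1 attains the other term without knowing $\bar\sigma$. Part (c) matches the width in Theorem 2.

Our last result shows that the threshold cannot be lowered.

**Theorem 4.** Suppose that $s\ge q/2$.

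(a) If $\nu_j<\theta$ for $j=1$ or $j=2$, then $\rho_j<\theta$ and
$$\inf_{\bar g}\sup_{P\in\mathcal P}\Pr\big(\|\bar g-g\|_2\ge cn^{-\rho_j}\big)\ge1/7 .$$
This holds even if $X$ is known to be uniform.

(b) Suppose that $\beta\le\alpha\le\gamma$ and $s\ge\beta$. Let $\mathcal P'=\{P\in\mathcal P:f_X\in\mathcal H_\alpha\}$. Then $\mathcal R_2(\mathcal P')\asymp n^{-\theta}+n^{-\rho_1}$, on both sides of the threshold and at the threshold itself.

## 5 Concluding remarks

Two pairs of nuisance functions decide whether the oracle rate is attainable: the mediator densities with the outcome regression, and the mediator densities with the propensity score. Above the threshold, the local strength of the pathways controls the error.

The results have limits. Algorithm 1 uses the smoothness indices, and we have not studied it numerically. The band is conservative and $C_0$ depends on the model constants, whereas Tong et al. obtain asymptotically exact coverage under their conditions. The term involving $\tau$ is proved optimal only for $\alpha=\beta\le s/2$. Outside the setting of Theorem 4(b), we do not determine the exact rate at or below the threshold.

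# Supplementary Material

## S1 Summary

Section S2 contains the auxiliary results, and Section S3 proves the results of the main text. "With high probability" means with probability $1-O(n^{-10})$.

We use two concentration inequalities. Consider a sum of independent centered variables, each bounded by $U$, with total variance at most $\Sigma$.

- By Bernstein's inequality, its absolute value is at most $C(\sqrt{\Sigma t}+Ut)$ with probability at least $1-2e^{-t}$.
- Let $S$ be the supremum of a countable family of such sums, formed from the same independent observations. Then $S\le2ES+C(\sqrt{\Sigma t}+Ut)$ with probability at least $1-e^{-t}$. This follows from Klein and Rio (2005, Theorem 1.1), which does not require identical distributions.

## S2 Some useful lemmas and additional technical results

Lemmas S1–S3 and Proposition S1 assume $\nu_1\wedge\nu_2>\theta$.

**Lemma S1.** We have $\delta\vee\tau\lesssim n^{-c}$ and $h_0^s\le\tau^2$. Every admissible cube satisfies $\log n/(n|I|)\le\tau^2$, and there are $O(n)$ such cubes. If $s\ge\alpha+\beta$, then $\delta\le h_0$. If also $\alpha=\beta$, then
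$$\delta^{2\alpha}\asymp h_0^s\asymp(\lambda/n^2)^{\rho_1/2}.$$

*Proof.* Each inequality in (3) persists when $\delta$ decreases. Try $\delta^D\asymp n^{-1+c}$. As $c\to0$, the three comparisons of exponents become $\alpha\wedge\beta>0$, $\nu_1>\theta$ and $1>p/(2s+p)$. All three therefore hold for a small $c>0$, which bounds $\tau$.

The first inequality gives $\delta\le n^{-1/\{2(\alpha\wedge\beta)+D\}}$. The third gives the claims about cubes, and $h_0^{2s}=\lambda\tau^2/(nh_0^p)\le\tau^4$. The second gives $\delta\le h_0$ when $s\ge\alpha+\beta$.

Now let $\alpha=\beta\le s/2$, and consider the real $\delta$ for which the second inequality is an equality. The identity $h_0^{2s+p}\delta^D=\lambda/n^2$ gives $h_0^s=(\lambda/n^2)^{\rho_1/2}$. Since $\delta\le h_0$, the third inequality holds. Hence $\delta^{2\alpha}=h_0^s\le\tau^2$, which is the first. Dyadic rounding changes only constants. ∎

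Let $\mathcal G$ be generated by the regressors and subsample indicators of all Stage 1 regressions. Call each copy of $\hat\mu-\mu$, $\hat f_a-f_a$ or $\hat\pi-\pi$ a *basic error*. Write it as $B+N$, where $B$ is its conditional mean given $\mathcal G$. Write $e=B_e+N_e$ in the same way, conditioning also on $\hat\mu$. For admissible $I$ and $1\le t\le10\log n$, put
$$\varepsilon=\sqrt{t/(n|I|)}\lesssim\tau,\qquad \tau_I=\tau+n^{-c}\sigma_I .$$

**Lemma S2.** There is $c>0$, not depending on $J$, such that the following statements hold.

(a) With high probability, the basic errors of $\hat\mu,\hat f_a,\hat\pi$ satisfy $\|B\|_\infty\lesssim\delta^\beta,\delta^\alpha,\ell^\gamma$, respectively, and $\|B+N\|_\infty\le n^{-c}$. Moreover, $e$ and $B_e$ are bounded, and for all admissible $I$,
$$\|\hat\mu-\mu\|_I+\|\hat f_a-f_a\|_I\lesssim\tau,\qquad \|B_e\|_I\lesssim\ell^\alpha(\sigma_I+\tau),\qquad \|e\|_I\lesssim\tau_I .$$

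(b) Let $F$ be determined by $\mathcal G$ and the folds other than that of $N$. With probability at least $1-Ce^{-t}$,
$$|\langle F,N\rangle_I|\lesssim\varepsilon(\|F\|_I+\tau\|F\|_\infty).$$
For $N_e$ and $F=F(x)$ not depending on the responses in the fold of $\hat\eta$, the same holds with $\|F\hat\mu^\circ\|_I$ in place of $\|F\|_I$.

*Proof.* **Step 1: the designs.** Every regression cube $Q$ has $n|Q|\ge n^c$. By Assumption 1(b), the expected Gram matrix in $Q$ has eigenvalues of order $n|Q|$. Apply Bernstein's inequality to its entries and take a union bound. With high probability, every $Q$ contains $O(n|Q|)$ design points and has smallest Gram eigenvalue $\gtrsim n|Q|$.

Work on this $\mathcal G$-measurable event. The least squares weights $W_i$ in $Q$ are $O\{1/(n|Q|)\}$, have bounded absolute sum, and reproduce polynomials. Integration against $\mathcal K$ is likewise local and bounded, and it reproduces polynomials. Taylor's theorem gives the three bounds on $B$. Also, $\hat\mu$, $e$ and $B_e$ are bounded.

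**Step 2: linear functionals.** Given $\mathcal G$, each of $\hat\mu,\hat f_a,\hat\pi$ is a sum of independent functions $G_i$. Each $G_i$ is supported in one, possibly random, cell of volume $v$, and $|G_i|\lesssim1/(nv)$. The expected number of $G_i$ supported in a given cell is $O(nv)$. Here $v=\delta^D$ for $\hat\mu$ and $\hat f_a$, and $v=\ell^p$ for $\hat\pi$. For $\hat f_a$, we use $G_i=W_i(x)\mathcal K(m,M_i)$ and $f_a\le L$.

Applying Cauchy–Schwarz within cells gives
$$\sum_iE\langle F,G_i\rangle_I^2\lesssim\frac{\|F\|_I^2}{n|I|},\qquad |\langle F,G_i\rangle_I|\lesssim\frac{\|F\|_\infty}{n|I|}\wedge\frac{\|F\|_I}{n\sqrt{v|I|}}. \tag{S1}$$
Bernstein's inequality, conditional on $\mathcal G$ and the other folds, proves (b) for basic errors.

**Step 3: norms.** On each cell, $N$ is a polynomial. Each of its coefficients is a centered sum whose total variance and summands are $O\{1/(nv)\}$. Thus $\|N\|_\infty\lesssim\sqrt{\log n/(nv)}$ with high probability.

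Next, $\|N\|_I$ is the supremum of $\langle F,N\rangle_I$ over a countable dense subset of $\{\|F\|_I\le1\}$. By (S1), the Klein–Rio inequality and Lemma S1, with high probability,
$$\|N\|_I\le2E(\|N\|_I\mid\mathcal G)+C\tau\quad\text{for all admissible }I. \tag{S2}$$
The pointwise variance of $N$ is $O\{1/(nv)\}$, which is $O(\tau^2)$ for $\hat\mu$ and $\hat f_a$. Together with $\delta^{\alpha\wedge\beta}\le\tau$, this proves the first bound displayed in (a). In particular, $\|\hat\mu^\circ\|_I\lesssim\sigma_I+\tau$.

**Step 4: the nested regression.** Since its weights sum to one,
$$e(x)=\int\hat\mu^\circ f_0\,dm-\sum_iG_i(x),\qquad G_i(x)=W_i(x)\hat\mu^\circ(M_i,x).$$
Polynomial reproduction, applied to $f_0(m\mid\cdot)$, gives $|B_e|\lesssim\ell^\alpha\int|\hat\mu^\circ|\,dm$.

Given $\mathcal G$ and $\hat\mu$, these $G_i$ satisfy the conditions of Step 2 with $v=\ell^p$. They also satisfy $EG_i(x)^2\lesssim(nv)^{-2}\int\hat\mu^\circ(m,x)^2dm$. Hence the variance bound in (S1) holds with $\|F\hat\mu^\circ\|_I$ in place of $\|F\|_I$, which completes (b). Finally, the conditional mean of $\|N_e\|_I$ is $O\{(nv)^{-1/2}\|\hat\mu^\circ\|_I\}$, so (S2) gives $\|e\|_I\lesssim\tau_I$. ∎

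**Lemma S3.** Take $J\ge1/c$, with $c$ as in Lemma S2. With high probability, each of $\hat u-u$ and $\hat\omega-\omega$ has the form $\sum_j\Lambda_jE_j+O(1/n)$ uniformly, with at most $J+1$ terms. The $E_j$ are basic errors of the densities and of the propensity score, respectively. Each $\Lambda_j$ is bounded and does not depend on the fold of $E_j$. Consequently, $\|\hat u-u\|_I\lesssim\tau$ and $\|\hat u-u\|_\infty+\|\hat\omega-\omega\|_\infty\lesssim n^{-c}$.

*Proof.* Let $T$ be the function estimated by $T_0,\dots,T_J$. By (4),
$$R_j-1/T=(R_0/T)(T-T_j)+(1-R_0T_j)(R_{j-1}-1/T).$$
Iteration yields
$$R_J-\frac1T=\sum_{j=1}^J\frac{R_0}{T}\Big\{\prod_{i=j+1}^J(1-R_0T_i)\Big\}(T-T_j)+\Big(R_0-\frac1T\Big)\prod_{i=1}^J(1-R_0T_i).$$
By Lemma S2(a), $R_0$ is bounded and $\|1-R_0T_i\|_\infty\lesssim n^{-c}$. The last term is therefore $O(1/n)$. This proves the claim for $\hat\omega$. For $\hat u$, use
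$$\hat u-u=-R^f(\hat f_0-f_0)-f_0(R^f-1/f_1).\qquad∎$$

Let $\tilde g_I$ be the Stage 2 fit computed with the true score $\phi$.

**Proposition S1.** For admissible $I$ and $1\le t\le10\log n$, with probability at least $1-Ce^{-t}$,
$$\sup_I|\hat g_I-\tilde g_I|\lesssim\delta^{\alpha+\beta}+(\sigma_I+\tau)\ell^{\alpha+\gamma}+\tau_I\varepsilon, \tag{S3}$$
$$\sup_I|\hat g_I-g|\lesssim h_I^s+(\sigma_I+\tau)\varepsilon. \tag{S4}$$

*Proof.* As in Step 1 of Lemma S2, the eigenvalues of $|I|^{-1}\mathbb P_n(A\mathbf b_I\mathbf b_I^\top)$ are of order one with high probability. For (S3), it thus suffices to bound $|I|^{-1}\mathbb P_n\{w(\hat\phi-\phi)\}$ for each coordinate $w$ of $\mathbf b_I$. We bound its deviation from its mean given Stage 1, and then the two parts of that mean given by (1).

**Step 1: the deviation.** We have
$$\begin{aligned}\hat\phi-\phi={}&A\{(\hat u-u)(Y-\hat\mu)-u(\hat\mu-\mu)\}-(1-A)(\hat\omega-\omega)(\mu-\eta)\\&+\{A-(1-A)\hat\omega\}\Big\{\hat\mu-\mu-\int(\hat\mu-\mu)f_0\,dm+e\Big\}.\end{aligned}$$
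Also $\|\mu-\eta\|_I\lesssim\sigma_I$. By Lemmas S2 and S3, $\hat\phi-\phi$ is bounded and its mean square given $X\in I$ is $O(\tau_I^2)$. Bernstein's inequality bounds the deviation by $C(\tau_I\varepsilon+\varepsilon^2)\lesssim\tau_I\varepsilon$.

**Step 2: the first part of the mean.** Up to sign, this is $\langle F(\hat u-u),B_\mu+N_\mu\rangle_I$, where $F=wf_X\pi f_1$ and $B_\mu+N_\mu=\hat\mu-\mu$. The estimator $\hat u$ does not use the fold of $\hat\mu$. Lemma S2(b) therefore bounds the term with $N_\mu$ by $C\tau\varepsilon$.

In the term with $B_\mu$, expand $\hat u-u$ by Lemma S3 and write $E_j=B_j+N_j$. Then
$$|\langle F\Lambda_jB_\mu,B_j\rangle_I|\lesssim\delta^{\alpha+\beta},\qquad |\langle F\Lambda_jB_\mu,N_j\rangle_I|\lesssim\delta^\beta\varepsilon\le\tau\varepsilon,$$
the second bound again by Lemma S2(b). The $O(1/n)$ remainder is $O(\tau\varepsilon)$.

**Step 3: the second part of the mean.** Up to sign, this is $\langle F(\hat\omega-\omega),B_e+N_e\rangle_I$, now with $F=wf_X(1-\pi)$. By Lemma S2(b), the term with $N_e$ is at most $C\varepsilon(n^{-c}\|\hat\mu^\circ\|_I+\tau)\lesssim\tau_I\varepsilon$. In the term with $B_e$, expand $\hat\omega-\omega$ by Lemma S3. Then
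$$|\langle F\Lambda_jB_e,B_j\rangle_I|\lesssim(\sigma_I+\tau)\ell^{\alpha+\gamma},\qquad |\langle F\Lambda_jB_e,N_j\rangle_I|\lesssim\varepsilon(\|B_e\|_I+\tau)\lesssim\tau_I\varepsilon .$$
This proves (S3).

**Step 4: the oracle fit.** Let $g_I$ be a Taylor polynomial with $\sup_I|g-g_I|\lesssim h_I^s$. Then $\tilde g_I-g_I$ is the Stage 2 fit to $(\phi-Ag)+A(g-g_I)$. By Proposition 1 and Bernstein's inequality, the first summand contributes $O(\sigma_I\varepsilon+\varepsilon^2)$. The second contributes $O(h_I^s)$.

Finally, $\delta^{\alpha+\beta}\le h_I^s$, $\sigma_I+\tau\lesssim1$, and
$$\ell^{\alpha+\gamma}\lesssim n^{-\theta}\le h_I^s\vee(n|I|)^{-1/2}.$$
Combining these facts with (S3) gives (S4). ∎

The next lemma collects the testing arguments. It follows the use of nuisance mixtures by Robins et al. (2009), Bonvini et al. (2023), Kennedy et al. (2024) and Liu and Neykov (2026), and the second moment method of Ingster and Suslina (2003).

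Fix a smooth $\psi\ge0$, compactly supported in $(0,1)^p$, with maximum one. Let $\psi_I$ be its rescaling to $I$. Let $X$ be uniform, and partition $[0,1]^p$ into dyadic cubes of side $h\le n^{-c'}$, where $c'>0$ is fixed. Give each cube $I$ two *states*, 0 and 1, each a prior on the conditional law of $(A,M,Y)$ given $X=x\in I$. Suppose that every distribution assembled from these laws belongs to a class $\mathcal Q$. Suppose also that $g$ on $I$ is nonrandom in each state, and that its two versions differ by $\pm\epsilon\psi_I^2$.

**Lemma S4.** (a) Suppose that, given the covariates, the total variation distance between the laws of the observations in $I$ under its two states has expectation at most $1/2$, for every $I$. Then every estimator has $L^2$ error at least $c\epsilon$ with probability at least $1/7$ under some $P\in\mathcal Q$.

(b) Suppose that each state 0 is a point mass, and that these states assemble to $P_0$. Let $\mathcal L_I$ be the likelihood ratio of the sample, relative to $P_0$, when only $I$ is in state 1. Assume that $\log E_0\mathcal L_I^2\le c\lambda$ for all $I$ and a small enough $c$. Then $\mathcal R_r(\mathcal Q)\gtrsim\epsilon$ for $(r,\lambda)=(2,1)$ or $(\infty,\log n)$. In the second case, any band with coverage $0.9$ over $\mathcal Q$ has maximal width at least $\epsilon$ with $P_0$-probability at least $1/2$.

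*Proof.* (a) Draw the states independently and uniformly. Given the covariates, the cubes are independent. Any rule therefore misidentifies a given state with probability at least $1/4$, and so misidentifies at least one eighth of the states with probability at least $1/7$. Apply this to the rule that selects, in each cube, the version of $g$ closer to the estimator in $L^2$. Each mistake contributes at least $\epsilon^2h^p\int\psi^4/4$ to the squared error.

(b) For $\lambda=1$, the distance in (a) is at most $\frac12(e^c-1)^{1/2}$, so (a) applies.

For $\lambda=\log n$, the $\mathcal L_I$ are independent with mean one given the covariates. Their average thus has variance at most $h^pn^c\le1/4$. The uniform mixture of the alternatives is therefore within total variation distance $1/4$ of $P_0^n$. Every alternative CNIE is at uniform distance $\epsilon$ from the CNIE of $P_0$, which gives the risk bound.

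Under $P_0$, the band contains some alternative CNIE with probability at least $0.65$, and the true CNIE with probability at least $0.9$. It contains both with probability at least $0.55$. ∎

## S3 Proofs of the main results

### S3.1 Proof of Proposition 1

Since $uf_1=f_1-f_0$, we have $g=\int\mu uf_1\,dm$ and $\int(\hat\mu-\hat\eta)f_1\,dm=e+\int\hat\mu uf_1\,dm$. Thus
$$E(\hat\phi\mid X)=\pi\int\hat u(\mu-\hat\mu)f_1\,dm+\pi\int\hat\mu uf_1\,dm+\{\pi-(1-\pi)\hat\omega\}e .$$
Subtracting $\pi g$ gives (1), whose right side vanishes at the true nuisance functions. The variance bound follows from $|u|\lesssim|f_1-f_0|$, $\mu-\eta=\mu^\circ-\int\mu^\circ f_0\,dm$ and $|g|\le\sigma^2\lesssim\sigma$. ∎

### S3.2 Proof of Proposition 2

We have
$$\hat g^{\rm TW}-g^*=\mathbf b^\top\hat H^{-1}\mathbb P_n\{\mathbf b(\hat\phi-Ag^*)\},\qquad \hat H=\mathbb P_n(A\mathbf b\mathbf b^\top).$$
The matrix Bernstein inequality gives $\|\hat H-E\hat H\|_{\rm op}=O_P[\{\xi_K^2\log(2K)/n\}^{1/2}]$; see Tong et al. (2026, Theorem S1). Hence $\|\hat H^{-1}\|_{\rm op}=O_P(1)$.

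Fix a fold, condition on its training data, and let $R$ be the right side of (1). The definition of $g^*$ gives $E\{\mathbf b(\hat\phi-Ag^*)\}=E(\mathbf bR)$. The norm of this vector is at most
$$C\big(\xi_K\|R\|_{P,1}\wedge\|R\|_{P,2}\big)\lesssim(\xi_KB_2)\wedge B_4,$$
by Cauchy–Schwarz and $e=\int\hat\mu(f_0-\hat f_0)\,dm$.

The fold average deviates from this mean by $O_P(\xi_Kn^{-1/2}\|\hat\phi-Ag^*\|_{P,2})$. Since $\hat\mu-\hat\eta=\hat\mu^\circ-\int\hat\mu^\circ\hat f_0\,dm$,
$$\|\hat\phi\|_{P,2}\lesssim\|\hat u\|_{P,2}+\|\hat\mu^\circ\|_{P,2}\lesssim\|\sigma\|_{P,2}+d_2(f)+d_2(\mu).$$
Also $\|g^*\|_{P,2}\lesssim\|g\|_{P,2}\lesssim\|\sigma\|_{P,2}$. Sum over the folds and add $c_K$. ∎

### S3.3 Proofs of Theorems 1 and 2

Apply Lemma S2(a) separately to $\check\mu$, $\check f_0$ and $\check f_1$. With high probability, $\hat\sigma_I\asymp\sigma_I+\tau$ for all admissible $I$, where the lower bound uses $\hat\sigma_I\ge\tau$. On this event,
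$$\Gamma_{\hat I(x)}\asymp\hat\Gamma(x)\asymp\Gamma(x)\quad\text{for all }x. \tag{S5}$$

Let $\lambda=1$, and note that $1/n\le\Gamma_I\lesssim1$. Integrating (S4) over $1\le t\le10\log n$ shows that the truncated $\hat g_I(x)$ has mean squared error $O(\Gamma_I^2)$ for $x\in I$. The cube $\hat I(x)$ is independent of all the $\hat g_I$. Hence
$$E\{\hat g(x)-g(x)\}^2\lesssim E\,\Gamma_{\hat I(x)}^2\lesssim\Gamma(x)^2 .$$

Let $\lambda=\log n$. Apply (S4) with $t=10\log n$ to the $O(n)$ admissible cubes. Together with (S5), this gives the first two inequalities of Theorem 2.

In both cases, restrict the minimum defining $\Gamma$ to cubes of a common admissible side $h\asymp\{\lambda(\|\sigma\|_r^2+\tau^2)/n\}^{1/(2s+p)}$. Over these cubes, $\sum_I|I|\sigma_I^2=\|\sigma\|_2^2$ and $\max_I\sigma_I\le\|\sigma\|_\infty$. Thus $\|\Gamma\|_r\lesssim h^s$ for $r=2$ and $r=\infty$, respectively. ∎

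### S3.4 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2, Lemma S1 and $|g|\le\sigma^2$.

For the lower bounds, take $X$ uniform, $\pi=1/2$, $f_1=1$ and $f_0=1-u$. Let $Y\in\{-1,1\}$ have conditional mean $A\mu$. Then $g=\int\mu u\,dm$. Relative to $u=\mu=0$, one observation has likelihood ratio
$$1+AY\mu-(1-A)u. \tag{S6}$$
Fix a nonzero smooth function $\varsigma$, compactly supported in $(0,1)^q$, with integral zero. Scale it so that $|\varsigma|\le1/2$ and $\varsigma\in\mathcal H_\beta$. Below, $c_0$ is a sufficiently small constant.

**Step 1: perturbing one pathway.** Let $\bar\sigma\ge\tau$, and choose a dyadic $h\ge h_0$ with $h^{2s+p}\asymp\lambda\bar\sigma^2/n$. Among $u$ and $\mu$, pick one whose required smoothness is $\alpha\wedge\beta$. On $I$, set it equal to zero in state 0 and to $c_0(h^s/\bar\sigma)\psi_I^2\varsigma$ in state 1. Set the other function equal to $c_0\bar\sigma\varsigma$ everywhere. The two versions of $g$ are zero and $c_0^2h^s\psi_I^2\int\varsigma^2$.

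These distributions belong to $\mathcal P(\bar\sigma)$ provided that
$$h^s/\bar\sigma\asymp\sqrt{\lambda/(nh^p)}\lesssim\bar\sigma\wedge h^{\alpha\wedge\beta}. \tag{S7}$$
Lemma S1 bounds the middle expression by $\tau\le\bar\sigma$. For the other bound, use $\delta\le h_0$, $s\ge2(\alpha\wedge\beta)$ and $\lambda h_0^q\le1$:
$$(\lambda/n)^2=\lambda h_0^{2s+p}\delta^D\le\lambda h_0^q\,h_0^{4(\alpha\wedge\beta)+2p}\le h^{4(\alpha\wedge\beta)+2p}.$$
This proves (S7).

Switching one cube gives a chi-square divergence of order $c_0^2\lambda/n$ per observation, so $\log E_0\mathcal L_I^2\lesssim c_0^2\lambda$. Lemma S4(b) proves (a), and also (c) when $\bar\sigma\ge\tau$.

**Step 2: a rough perturbation with a smooth CNIE.** This construction applies to any dyadic $\delta\le h\wedge2^{-p}$. Fix a smooth $\chi$, compactly supported in $(-1,1)^p$, with $\sum_{z\in\mathbb Z^p}\chi(x-z)^2=1$.

Divide the mediator cubes of side $\delta$ into $2^p$ classes of equal size, indexed by $\{0,1\}^p$. Let $\mathcal C(z)$ be the class indexed by $z$ modulo 2, and let $\varsigma_Q$ be $\varsigma$ rescaled to $Q$. With independent uniform signs $\iota_{z,Q}$, define on $I$
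$$\zeta(m,x)=\psi_I(x)\sum_z\sum_{Q\in\mathcal C(z)}\iota_{z,Q}\,\chi(x/\delta-z)\,\varsigma_Q(m).$$
The summands have disjoint supports. Therefore, for every choice of signs,
$$\int_Q\zeta\,dm=0\ \text{ for each }Q,\qquad \int\zeta^2\,dm=c_1\psi_I^2,\qquad c_1=2^{-p}\int\varsigma^2 .$$
Derivatives of $\zeta$ of order $j$ are $O(\delta^{-j})$, so its Hölder norm of order $t$ is $O(\delta^{-t})$.

Taking $u=a\zeta$ and $\mu=b\zeta$ gives exactly $g=c_1ab\psi_I^2$. The assembled distributions lie in $\mathcal P$ if $|a|\le c_0\delta^\alpha$, $|b|\le c_0\delta^\beta$ and $\delta^{\alpha+\beta}\lesssim h^s$.

**Step 3: perturbing both pathways.** Let $\alpha=\beta$. Take $\delta$ from (3) and a dyadic $h\in[h_0,2h_0]$. State 0 is $u=\mu=0$. State 1 is the construction of Step 2 with $a=b\le c_0\delta^\alpha$.

If $\zeta'$ is an independent copy of $\zeta$, then $\iint\zeta\zeta'=\sum_j\iota_j\iota_j'w_j$, where $0\le w_j\lesssim\delta^D$ and $\sum_jw_j\lesssim h^p$. By (S6) and $\cosh y\le e^{y^2/2}$,
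$$E_0\mathcal L_I^2=E\Big(1+a^2\iint\zeta\zeta'\Big)^n\le\exp(Cn^2a^4\delta^Dh^p)\le\exp(Cc_0^4\lambda).$$
The last inequality uses $\delta^{4\alpha}\le h_0^{2s}$ and $n^2h_0^{2s+p}\delta^D=\lambda$.

With $a=c_0(\bar\sigma\wedge\delta^\alpha)$, all these distributions lie in $\mathcal P(\bar\sigma)$. Lemmas S1 and S4 give the lower bound $\bar\sigma^2\wedge h_0^s$, which is the rate in (b) when $\bar\sigma<\tau$. When $\bar\sigma\ge\tau$, part (b) reduces to (a), because
$$h_0^s\le(\lambda\bar\sigma^2/n)^\theta=h_0^s(\bar\sigma/\tau)^{2\theta}\le\bar\sigma^2 .$$
Finally, take $a=c_0\delta^\alpha$ and $\mathcal Q=\mathcal P$. Lemma S4(b) gives width $\gtrsim h_0^s=(\lambda\tau^2/n)^\theta$ at $P_0\in\mathcal P(0)$. This completes (c). ∎

### S3.5 Proof of Theorem 4(a)

Let $(d,S)=(D,\alpha+\beta)$ if $j=1$, and $(d,S)=(p,\alpha+\gamma)$ if $j=2$. Since $s\ge q/2$, we have $S<\theta D\le s$. We can therefore choose dyadic $\delta\le h$ with $\delta^S\asymp h^s\asymp n^{-\rho_j}$. From $\nu_j<\rho_j$ and $2/\rho_j=2+p/s+d/S$,
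$$n\delta^d\to0,\qquad n^2h^p\delta^{d+2S}\asymp1. \tag{S8}$$

**Step 1: the states.** For $j=1$, use Step 2 of Section S3.4 with $a=c_0\delta^\alpha$ and $b=\pm c_0\delta^\beta$. The sign of $b$ is the state.

For $j=2$, we embed a treatment effect problem in the mediator distribution. Hou and Li (2026) prove a related pointwise bound for treatment effects under uniform design. Put $\zeta(x)=\psi_I(x)\sum_z\iota_z\chi(x/\delta-z)$ and $\tilde A=2A-1$. Take
$$\mu=\varsigma,\qquad \pi=(1+a\zeta)/2,\qquad f_A=1+(b\zeta-\tilde Aab\psi_I^2)\varsigma,$$
with $a=c_0\delta^\gamma$ and $b=\pm c_0\delta^\alpha$. Then $g=-2ab\psi_I^2\int\varsigma^2$. Since $\delta\le h$ and $|ab|\asymp c_0^2h^s$, Assumption 1 holds. Relative to $a=b=0$, one observation has likelihood ratio
$$(1+\tilde Aa\zeta)\{1+(b\zeta-\tilde Aab\psi_I^2)\varsigma\}.$$

In both cases, the likelihood ratio of one observation has three properties.

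- It is at least $1/2$, and it is a polynomial of bounded degree in $(a,b)$ with bounded coefficients.
- It is unchanged when $a$, $b$ and all the signs $\iota$ are negated.
- Its average over the signs is one. For $j=2$, this uses $E\zeta=0$ and $E\zeta^2=\psi_I^2$.

**Step 2: independent components.** The *location* of an observation is $X$ if $j=2$. If $j=1$, it is $X$ together with the mediator cube of side $\delta$ that contains $M$. Its law does not depend on $a$, $b$ or the signs.

A location determines a set of at most $2^p$ signs on which the likelihood ratio can depend. Join two observations in $I$ if their sets intersect. A given location is joined to an independent one with probability at most $C\delta^d$. By counting spanning trees, the expected number of components with $k\ge2$ vertices is at most
$$\binom nk k^{k-2}h^p(C\delta^d)^{k-1}\le nh^p(C'n\delta^d)^{k-1}.$$
Given the locations, the likelihood averaged over the signs factorizes over the components.

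**Step 3: the distance between states.** Let $\Lambda(a,b)$ be the averaged likelihood ratio of a component with $k$ vertices. It equals one if $k=1$. In general it is at least $2^{-k}$, and the absolute values of its coefficients sum to at most $C^k$.

Since $\Lambda(a,b)=\Lambda(-a,-b)$, every monomial that is odd in $b$ is also odd in $a$. Hence
$$|\Lambda(a,b)-\Lambda(a,-b)|\le2C^k|ab| .$$
The squared Hellinger distance between the two states on this component is thus at most $C^ka^2b^2$, after enlarging $C$. Squared Hellinger distance is subadditive over independent components. By (S8), its expectation for the whole cube is at most
$$a^2b^2nh^p\sum_{k\ge2}C^k(n\delta^d)^{k-1}\lesssim c_0^4n^2h^p\delta^{d+2S}\lesssim c_0^4 .$$
The expected total variation distance is therefore $O(c_0^2)$. For small $c_0$, Lemma S4(a) applies with $\epsilon\asymp n^{-\rho_j}$. ∎

### S3.6 Proof of Theorem 4(b)

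Step 1 of Section S3.4, with $\bar\sigma=\lambda=1$ and $h\asymp n^{-1/(2s+p)}$, gives the lower bound $n^{-\theta}$. Condition (S7) holds directly here, because $s\ge\beta$. Part (a) gives the lower bound $n^{-\rho_1}$ when this is larger. Both constructions have uniform covariates.

Since $\nu_2>\nu_1$, Theorem 1 gives the upper bound when $\nu_1>\theta$. It remains to attain $n^{-\rho_1}$ when $\nu_1\le\theta$. We use a truncated multiresolution expansion, a device due to Kerkyacharian and Picard (1996) and Robins et al. (2008).

**Step 1: reduction to multilinear forms.** Put $w_1=f_X\pi$, $w_0=f_X(1-\pi)$, $F_a=w_af_a$ and $V=F_1\mu$. Then
$$g=\int V\Big(\frac1{w_1}-\frac{F_0}{F_1w_0}\Big)dm .$$
The function $V$ has smoothness $\beta$, and the other four have smoothness $\alpha$.

For each of these five functions $G$, a sample mean estimates $\iint\Psi G$ without bias and with variance $O(\iint\Psi^2/n)$. The summands are $AY\Psi(M,X)$ for $V$, $1\{A=a\}\Psi(M,X)$ for $F_a$, and $1\{A=a\}\int\Psi(m,X)\,dm$ for $w_a$.

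On one fold, compute histogram estimates $\tilde G$ of the three denominators. With high probability, their uniform errors are at most $n^{-c}$. Condition on this fold, and replace each $1/G$ by $\tilde G^{-1}\sum_{i\le J}(1-G/\tilde G)^i$. For a large constant $J$, the error is $O(1/n)$.

Partition the covariate space into dyadic cubes of side $h$, with $h^s\asymp n^{-\rho_1}$. Up to $O(1/n)$, each coordinate of $\langle\mathbf b_I,g\rangle_I$ is a sum of boundedly many forms $\langle\Lambda,G_1\cdots G_r\rangle_I$. Here $\Lambda$ is known and bounded, $r$ is bounded, and exactly one $G_i$ equals $V$.

It suffices to estimate each form with root mean squared error $O(n^{-\rho_1})$. The resulting piecewise polynomial, truncated to $[-2,2]$, then has the required risk, since its approximation error is $O(h^s)$.

**Step 2: expansion by resolution.** For a level $k\in\{1,2^D,2^{2D},\dots\}$, let $\Pi_k$ be the orthogonal projection onto piecewise polynomials on $k$ equal dyadic cubes of $[0,1]^D$. Choose levels $k_0\le k_1\le k_2$ with $k_0\asymp n$ and $k_1\asymp n^{\rho_1/\nu_1}$. Take $k_2$ polynomial in $n$ and so large that replacing each $G_i$ by $\Pi_{k_2}G_i$ costs $O(1/n)$.

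Write $\Pi_{k_2}=\sum_{k_0\le k\le k_2}\Delta_k$, where $\Delta_{k_0}=\Pi_{k_0}$ and the other terms are successive differences. For $k>k_0$, we have $\|\Delta_kG\|_\infty\lesssim k^{-\alpha/D}$, with $\beta$ in place of $\alpha$ when $G=V$.

Expand the form accordingly. Group its terms by the first position $i^*$ at which the level is maximal and by the levels $k^{(i)}$ at the positions $i\ne i^*$. There are $O(\log^rn)$ groups. Within a group, the operators at position $i^*$ sum to a single orthogonal projection, whose image of $G_{i^*}$ is bounded.

Estimate each projected factor from its own fold, by applying the sample means of Step 1 to the projection kernel. The resulting estimate of the group is unbiased, and its variance is at most
$$\frac{C}{n|I|}\prod_{i\ne i^*}\frac{k^{(i)}}{k_0}. \tag{S9}$$
To see this, replace the estimated factors by their means one at a time, starting at $i^*$. Each replacement has conditional variance at most $C\|\Psi\|_I^2/(n|I|)$, where $\Psi$ is the product of $\Lambda$ and the other factors. Those factors are independent, and an estimated factor at level $k$ has pointwise second moment $O(k/k_0)$.

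**Step 3: truncation.** Let $l$ be the number of positions $i\ne i^*$ with $k^{(i)}>k_0$.

Keep the groups with $l=0$. Keep a group with $l=1$ if its one such level $k$ is at most $k_1$. By (S9), the standard deviations of these groups sum geometrically to
$$O\big[\{k_1/(n^2h^p)\}^{1/2}\big]=O(n^{-\rho_1}).$$
An omitted group with $l=1$ has size $O(k^{-\nu_1})$. These sizes sum to $O(k_1^{-\nu_1})=O(n^{-\rho_1})$.

For $l\ge2$, choose $c>0$ with $k_1\le n^{2-2c}$, which is possible because $\rho_1<2\nu_1$. Keep a group if the product in (S9) is at most $n^{-c}k_1/k_0$. Its standard deviation is then $O(n^{-\rho_1-c/2})$.

In an omitted group, the product of the $l$ levels above $k_0$ is $\gtrsim n^{1-c}k_1$. Since $\beta\le\alpha$, the bound on its size is largest when $V$ is at position $i^*$. Its size is therefore at most
$$Cn^{-\beta/D}(n^{1-c}k_1)^{-\alpha/D}=Ck_1^{-\nu_1}(k_1/n)^{\beta/D}n^{-(1-c)\alpha/D}\lesssim n^{-\rho_1-c\alpha/D}.$$
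Both bounds remain $O(n^{-\rho_1})$ after summing over the $O(\log^rn)$ groups. ∎
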